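# FINITE-HORIZON STOCHASTIC LOT-SIZING WITH CONSTANT CAPACITY IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-item stochastic lot-sizing problem with constant capacity:

$$s_t=s_{t-1}+x_t-d_t,\quad 0\le x_t\le y_t\le k,\quad y_t\in\mathbb Z\quad\text{for }1\le t\le n.$$

Its simplest relative, with a single random demand, is the mixing set with flows of Conforti, Di Summa and Wolsey [3], over which one can optimize in polynomial time.

For every fixed $k\ge1$, we prove that it is PSPACE-complete to decide whether producing nothing in the first period is exactly optimal. This holds with backlogging, stationary costs, and independent, identically distributed demands of finite support, when $n$ is written in unary and the other data in binary. The stock levels at which one must produce can form $2^{n-3}$ separate intervals, and optimal policies do not have circuits of polynomial size unless PSPACE $\subseteq$ P/poly. We also prove PSPACE-hardness without backlogging, for period-dependent costs and independent demands with at most two values each.

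**Key words.** stochastic lot-sizing, mixed integer programming, inventory control, computational complexity

**AMS subject classifications.** 90B05, 90C11, 90C15, 68Q17

## 1. Introduction.

We determine the complexity of the *stochastic lot-sizing problem with constant capacity* $SLS(k)$:

$$\min\ \mathbb E\sum_{t=1}^n\big(px_t+qy_t+hs_t^++bs_t^-\big)\tag{1.1}$$

$$s_t=s_{t-1}+x_t-d_t\ \text{ for }1\le t\le n\tag{1.2}$$

$$0\le x_t\le y_t\le k,\ \ y_t\in\mathbb Z\ \text{ for }1\le t\le n\tag{1.3}$$

where the demands $d_1,\dots,d_n$ are independent copies of a nonnegative random variable $d$ with finite support, and $(x_t,y_t)$ may depend only on $d_1,\dots,d_{t-1}$. Here $x_t$ is the production, $y_t$ is the number of batches, and $s_t$ is the stock (a backlog when negative). The batch size is normalized to 1, and $k$ is a fixed positive integer. An instance consists of $n$, written in unary, and of the following rational numbers, written in binary: the costs $p,q,h,b\ge0$, the initial stock $s_0$, and the values and probabilities of $d$.

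The problem is a multi-period relative of the *mixing set with flows*

$$X^{FM}=\{(s,x,y)\in\mathbb R_+\times\mathbb R^r_+\times\mathbb Z^r_+:\ s+x_j\ge d^j,\ x_j\le y_j\ \text{ for }1\le j\le r\}.$$

In that model a stock $s$ is chosen, one of the demands $d^1,\dots,d^r$ occurs, and the shortfall is produced in batches. Conforti, Di Summa and Wolsey [3] describe $\mathrm{conv}(X^{FM})$, also with bounds on the number of batches, and give a polynomial optimization algorithm. Our question is how much of this tractability survives when the random step is repeated $n$ times. Two lines of work bear on it.

The first concerns algorithms. For $k=1$ the deterministic problem is polynomially solvable (Florian and Klein [7]). On an explicit scenario tree it is solvable in time polynomial in the size of the tree (Guan [10]), and mixing sets still provide valid inequalities (Di Summa and Wolsey [4]). However, $n$ independent demands generate a tree of exponential size. The strongest lower bound that we know of for independent demands is the #P-hardness result of Halman et al. [11]. It uses period-dependent distributions and reflects the difficulty of evaluating a convolution, so it applies even when the optimal policy is simple. PSPACE-hardness is known for much more general multistage problems, see Papadimitriou [13] and Dyer and Stougie [5].

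The second concerns the form of an optimal policy, since $SLS(1)$ is the classical inventory model with a set-up cost and a capacity. Without the capacity, an $(s,S)$ policy is optimal (Scarf [15]). Without the set-up cost, a truncated base-stock policy is optimal (Federgruen and Zipkin [6]). If only full batches are allowed, a threshold policy is optimal (Gallego and Toktay [9]). Each of these needs one or two numbers per period.

Finding a corresponding description for $SLS(1)$ is a long-standing problem. Chen and Lambrecht [2] showed that one produces at capacity below some stock level and produces nothing above another. Gallego and Scheller-Wolf [8] and Chen [1] obtained partial results on the band in between. Whether the stock levels at which one produces form an interval was open until Rossi, Chen and Tarim [14] found a numerical counterexample with period-dependent demand distributions.

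We show that this band can contain the truth table of any quantified Boolean formula, although all the data of $SLS(k)$ are stationary. For every fixed $k\ge1$ this has the following consequences.

- Deciding whether $x_1=0$ is optimal is PSPACE-complete. Computing the optimal cost is PSPACE-hard under Turing reductions.
- The set of stock levels at which one must produce can have $2^{n-3}$ connected components.
- Unless PSPACE $\subseteq$ P/poly, optimal policies have no description of polynomial length that can be evaluated in polynomial time.

These statements concern exact optimality over a finite horizon, and the hardness depends on the binary encoding of the data.

The paper is organized as follows. In §2 we collect some properties of the dynamic programming recursion. In §3 we encode quantified formulas by a recursion on integer sequences. In §4 we reproduce that recursion in an instance of $SLS(k)$ and derive the main results. There we also treat the direct $n$-period version of the model of [3], which has no backlogging. Open questions are listed in §5.

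**Notation.** We write $s^+:=\max\{s,0\}$, $s^-:=\max\{-s,0\}$ and $\ell(s):=hs^++bs^-$. For a function $G$ of one variable we set

$$\Delta G(s):=1+G(s+1)-G(s).$$

When $p=0$ and $q=1$, this is the net cost of adding a full batch to the stock $s$.

## 2. Some Properties of the Value Functions.

Let $V_t(s)$ be the optimal expected cost with $t$ periods left and stock $s$. Then $V_0=0$ and

$$G_t(s)=\mathbb E\big[\ell(s-d)+V_{t-1}(s-d)\big],\qquad V_t(s)=\min_{0\le x\le k}\big\{px+q\lceil x\rceil+G_t(s+x)\big\}.\tag{2.1}$$

The optimal values of $x_1$ are the minimizers in (2.1) for $t=n$ and $s=s_0$. In particular, $x_1=0$ is optimal if and only if $V_n(s_0)=G_n(s_0)$.

**PROPOSITION 2.1.** *The numbers $V_n(s_0)$ and $G_n(s_0)$ can be computed in polynomial space.*

*Proof.* Let $Q$ be a common denominator of the data, and call $[j/Q,(j+1)/Q]$, $j\in\mathbb Z$, a cell. Suppose that $V_{t-1}$ is continuous and is concave on every cell. Then the same holds for $G_t$. We have

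$$V_t(s)=-ps+\min_{y\in\{0,\dots,k\}}\Big\{qy+\min_{s\le z\le s+y}\big(pz+G_t(z)\big)\Big\}.$$

For $s\in[j/Q,(j+1)/Q]$, the inner minimum is attained at $s$, at $s+y$, or at one of the points $(j+1)/Q,\dots,(j+Qy)/Q$. Hence $V_t$ is continuous and is concave on every cell. Moreover, if $s$ is a multiple of $1/Q$, then $x$ can be restricted to multiples of $1/Q$ in (2.1).

At such points $V_t$ and $G_t$ take values that are multiples of $Q^{-t-2}$. Only stocks with $|s|\le|s_0|+n(k+\max d)$ occur. So a depth-first evaluation of (2.1) has depth $O(n)$ and stores a constant number of rationals of polynomial size at each level. □

Until §4.5 we take $p=0$ and $q=1$. Then $V_t=\mathcal TG_t$, where

$$\mathcal TG(s):=\min_{0\le x\le k}\{\lceil x\rceil+G(s+x)\}.\tag{2.2}$$

The operator $\mathcal T$ preserves continuity, and it commutes with translations and with the addition of constants.

**LEMMA 2.2.** *Let $G$ be a continuous function that is nonincreasing on $(-\infty,R]$, where $R\le+\infty$, and let $V=\mathcal TG$.*

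1. *$V$ is nonincreasing on $(-\infty,R]$.*
2. *If $s+1\le R$ and $\Delta G(s)\le0$, then $\Delta V(s)\le0$.*
3. *Suppose that $R=+\infty$ and $\Delta G(s+i)\ge0$ for all integers $i\ge1$. Then $\Delta V(s)=(\Delta G(s))^+$. Moreover, $x=0$ is the only minimizer in (2.2) if $\Delta G(s)>0$, and it is not a minimizer if $\Delta G(s)<0$.*

*Proof.* 1. Let $s<s'\le R$ and let $x$ be optimal at $s$. If $s+x\ge s'$, then $s+x$ can be reached from $s'$ with at most $\lceil x\rceil$ batches. Otherwise $V(s')\le G(s')\le G(s+x)$. In both cases $V(s')\le V(s)$.

2. For $0\le x\le1$ the hypotheses give $\lceil x\rceil+G(s+x)\ge1+G(s+1)\ge1+V(s+1)$. For $x>1$ we have $\lceil x\rceil+G(s+x)=1+\lceil x-1\rceil+G(s+x)\ge1+V(s+1)$. Thus $V(s)\ge1+V(s+1)$.

3. Since $G$ is nonincreasing, rounding $x$ up does not increase its cost in (2.2). The sequence $i+G(s+i)$ is nondecreasing for $i\ge1$. Hence $V(s+1)=G(s+1)$, and the cheapest positive production at $s$ costs $1+G(s+1)=G(s)+\Delta G(s)$. All the assertions follow. □

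## 3. An encoding of quantified formulas.

A *shift program* is a list of instructions $(a_1,c_1),\dots,(a_m,c_m)$, where $a_i$ is a positive integer written in binary and $c_i\in\{1,2\}$. It defines functions $f_i:\mathbb Z\to\mathbb Z_+$ as follows: $f_0$ is the characteristic function of $\{0\}$, and

$$f_i(j)=\big(c_i\,(f_{i-1}(j)+f_{i-1}(j-a_i))-1\big)^+.\tag{3.1}$$

Its *output* is $f_m$.

**OBSERVATION 1.** *The function $f_i$ is at most $4^i$ and vanishes outside $[0,a_1+\dots+a_i]$.*

On characteristic functions, $c_i=1$ intersects a set with one of its translates. If the two sets are disjoint, $c_i=2$ forms their union. We show that these operations suffice to evaluate quantified Boolean formulas in prenex form. Computing with sets of integers in this way goes back to Stockmeyer and Meyer [16], see also McKenzie and Wagner [12]. Here, however, unions must be disjoint and each instruction has access to only one function.

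For a formula $\varphi$ with free variables $v_1,\dots,v_r$, let

$$[\varphi]:=\Big\{\sum_{i=1}^r2^{i-1}v_i:\ v\in\{0,1\}^r,\ \varphi(v)\text{ is true}\Big\}.$$

A *set program* defines sets $X_0=\{0\},X_1,\dots,X_I$. Each $X_i$ with $i\ge1$ is either the intersection or the disjoint union of two translates $X_j+\alpha_i$ and $X_l+\alpha_i'$, where $j,l<i$ and $\alpha_i,\alpha_i'\in\mathbb Z$.

**LEMMA 3.1.** *Given a quantified Boolean formula $\varphi$, one can construct in polynomial time a set program with $X_I=[\varphi]$.*

*Proof.* Number the quantified variables after the free ones, from the outermost to the innermost. For each formula $\chi$ that arises we construct both $[\chi]$ and $[\neg\chi]$.

Start with the quantifier-free part, regarding all variables as free. The set of a literal in $v_i$ is a translate of $\sum_{l\ne i}\{0,2^{l-1}\}$, so it is obtained from $X_0$ by repeated disjoint unions and a translation. (To translate a set, intersect two equal translates.) The sets $\{0,\dots,2^i-1\}$ are obtained in the same way. Negation exchanges the two sets of a formula. For a conjunction we use

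$$[\chi\wedge\chi']=[\chi]\cap[\chi'],\qquad[\neg(\chi\wedge\chi')]=[\neg\chi]\cup\big([\chi]\cap[\neg\chi']\big),$$

where the union is disjoint. Disjunction reduces to these two operations.

Now eliminate the quantifiers, innermost first. If $v_i$ is the last free variable of $\chi$, fixing it to $e\in\{0,1\}$ gives a formula whose set is $([\chi]-e2^{i-1})\cap\{0,\dots,2^{i-1}-1\}$. The same holds for $\neg\chi$. Quantifying $v_i$ amounts to taking the conjunction or the disjunction of the two restrictions. □

**PROPOSITION 3.2.** *Given a quantified Boolean formula $\varphi$ with $r\ge0$ free variables, one can construct in polynomial time a shift program with $c_m=2$ and an integer $P\ge0$ such that, for $0\le z<2^r$, we have $f_m(P+z)=1$ if $z\in[\varphi]$ and $f_m(P+z)=0$ otherwise.*

*Proof.* Take the set program of Lemma 3.1 and let $R_i:=2^r+\sum_{l>i}(|\alpha_l|+|\alpha_l'|)$. For $i=0,\dots,I$ we construct a shift program with output $f$, positions $P_0,\dots,P_i$ and an integer $K$ such that:

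- for $j\le i$ and $|z|\le R_i$, the value $f(P_j+z)$ is 1 if $z\in X_j$ and 0 otherwise;
- all these points $P_j+z$, and the support of $f$, lie in $[-K,K]$.

For $i=0$ take the empty program, $P_0=0$ and $K=R_0$.

Suppose that $X_i$ is formed from $X_j+\alpha_i$ and $X_l+\alpha_i'$. Let $c=1$ for an intersection and $c=2$ for a union. Let $e:=(P_j-\alpha_i)-(P_l-\alpha_i')$, so that $|e|\le2K$. Append the instructions

$$(5K,2),\qquad(10K+e,2),\qquad(5K,c).$$

Let $\tilde f$ be obtained by applying the map $a\mapsto(2a-1)^+$ twice to the values of $f$. This map fixes 0 and 1. The first two instructions produce four copies of $\tilde f$ with disjoint supports, translated by $0$, $5K$, $10K+e$ and $15K+e$. Hence, for $|z|\le K$, the new output $f'$ satisfies

$$f'(z)=(c\tilde f(z)-1)^+,\qquad f'(5K+z)=(2c\tilde f(z)-1)^+,$$

$$f'(10K+z)=\big(c\,(\tilde f(z)+\tilde f(z-e))-1\big)^+.$$

So the old sets keep their positions if $c=2$, and are found $5K$ further to the right if $c=1$. The set $X_i$ is found at position $10K+P_j-\alpha_i$, where $P_j$ is the old position. We can replace $K$ with $23K$, so all numbers have polynomial size.

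At the end append $(5K,2)$ and set $P:=5K+P_I$. □

## 4. The hardness of $SLS(k)$.

We now turn a shift program into a lot-sizing instance. The construction has four steps.

(i) We introduce an auxiliary recursion, similar to (2.1), in which a linear term can be chosen freely at each stage.

(ii) In its first two stages, partial batches create an isolated peak in the net cost of a batch.

(iii) Afterwards only full batches matter. The expectation adds translates of the net cost, and the production decision takes the positive part. In this way each stage after the third executes one instruction (3.1).

(iv) We add large demand values whose probabilities generate the required linear terms. As the number of remaining periods changes, the computation moves to a different range of stocks, so one distribution serves all periods.

Until §4.4 we fix a shift program with $m\ge1$ and $c_m=2$, and an integer $N>a_1+\dots+a_m$.

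### 4.1. An auxiliary recursion.

Define

$$n:=m+3,\qquad u:=\frac1{32n^3},\qquad\omega:=\frac u2,\qquad B:=\frac4u,\qquad H:=\frac8{u^2},$$

$$\nu_i:=3^{m-i}N,\qquad w_i:=\frac u8\,4^{-(m+2)i}\quad(0\le i\le m),\qquad\varepsilon:=\frac{\omega}{4\nu_0}.$$

Let $\Xi$ consist of the following points $\xi$, with weights $w(\xi)$:

- two *large* points $1/8$ and $1/8-\omega$, each of weight $u$;
- one *small* point of level 0, namely $\varepsilon\nu_0=\omega/4$, of weight $w_0$;
- for $1\le i\le m$, two *small* points of level $i$, namely $\varepsilon\nu_i$ and $\varepsilon(\nu_i+a_i)$, each of weight $w_i$.

Let $u'$ be the total weight of the small points, and let $\pi:=2u+u'$.

**OBSERVATION 2.** *The points of $\Xi$ and the number 1 are multiples of $\varepsilon$, and the small points lie in $(0,\omega/4]$. The points of level greater than $i$ have total weight at most $4^{-m-1}w_i$. In particular $u'<2w_0=u/4$ and $\pi\le3u$.*

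The auxiliary recursion is

$$\bar V_0(s)=Hs^-,\qquad\bar G_t(s)=\sigma_ts+\sum_{\xi\in\Xi}w(\xi)\,\bar V_{t-1}(s-\xi),\qquad\bar V_t=\mathcal T\bar G_t,\tag{4.1}$$

where

$$\sigma_1:=B,\qquad\sigma_2:=-2-u'B,\qquad\sigma_t:=\pi-1-\theta_t\quad(3\le t\le n).$$

The numbers $\theta_t\in[0,1]$ are specified in §4.2. With $s^*:=1/4-\omega$, put

$$\delta_t(z):=\Delta\bar G_t(s^*-1+z),\qquad\gamma_t(z):=\Delta\bar V_t(s^*-1+z).$$

Then (4.1) gives

$$\delta_t(z)=-\theta_t+\sum_{\xi\in\Xi}w(\xi)\,\gamma_{t-1}(z-\xi)\quad\text{for }t\ge3.\tag{4.2}$$

Let $\Lambda(z):=(\omega-|2z-\omega|)^+$. This function vanishes outside $[0,\omega]$, has slope 2 on $[0,\omega/2]$, and has slope $-2$ on $[\omega/2,\omega]$.

**CLAIM 4.1.** *The function $\bar V_2(s)-6s$ is nonincreasing. Furthermore:*

1. *$\gamma_2(z)\le\Lambda(z)$ for $z\le\omega$, with equality for $-1/4\le z\le\omega$;*
2. *$\gamma_2(z)\ge0$ for $z\ge-1/4$, and $\gamma_2(z)\ge1$ for $z\ge1/4$.*

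*Proof.* The function $\bar G_1$ is convex. Its slope is $B$ to the right of $1/8$ and $B-Hu=-B$ on $[1/8-\omega,1/8]$. Let $F(z):=\bar V_1(1/8+z)-\bar V_1(1/8)$. Since $B\omega=2$, we get

$$F(z)=Bz\ \text{ for }z\ge0,\qquad F(z)=\min\{-Bz,1\}\ \text{ for }-1\le z\le0.$$

By Lemma 2.2, $F$ is nonincreasing on $(-\infty,0]$.

Let $g(z):=\bar G_2(s^*+z)-\bar G_2(s^*)$. For a small point $\xi$ write $e_\xi:=1/8-\omega-\xi>0$. Then

$$g(z)=-2z+uF(z)+uF(z-\omega)-u+\sum_{\xi\text{ small}}w(\xi)\big(F(z+e_\xi)-B(z+e_\xi)\big).$$

The last sum is nonincreasing in $z$, vanishes for $z\ge0$, and is at most $u'(1+B/4)$ at $z=-1/4$. Using $uB=4$ and $u=2\omega$ we obtain:

- $g(z)+2z$ is nonincreasing on $(-\infty,0]$, and $g(-1/4)\le1/2+u+u'(1+B/4)\le1$;
- $g(z)=\Lambda(z)$ for $0\le z\le\omega$, and $g(z)=6(z-\omega)$ for $z\ge\omega$.

Let $v:=\mathcal Tg$, so that $\gamma_2(z)=1+v(z)-v(z-1)$. The function $g$ is nonnegative, is at most 1 on $[-1/4,\omega]$, and is increasing on $[\omega,\infty)$. Hence $v=g$ on $[-1/4,\infty)$. By Lemma 2.2, $v$ is nonincreasing on $(-\infty,0]$. This proves the assertion on $\bar V_2$.

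For $z\ge-1/4$ we have $v(z-1)\le1+g(z)=1+v(z)$, so $\gamma_2(z)\ge0$. For $z\le0$ we have $\Delta g(z-1)\le-1$, so $\gamma_2(z)\le0$ by Lemma 2.2.

For $0\le z\le1$, the minimizer 0 of $g$ can be reached from $z-1$ with one batch, so $v(z-1)=\min\{g(z-1),1\}$. Therefore $\gamma_2(z)\ge g(z)$. Equality holds for $z\le1/2$, because then $g(z-1)\ge2(1-z)\ge1$. This proves 1. Since $g(1/4)\ge1$, it also proves 2 for $z\le1$. For $z\ge1$ we have $\gamma_2(z)=1+g(z)-g(z-1)\ge1$. □

As $\sigma_3+6\pi<0$, the function $\bar G_3$ is nonincreasing on $\mathbb R$. By Lemma 2.2 and induction, so are $\bar G_t$ and $\bar V_t$ for all $t\ge3$.

### 4.2. Executing the program.

Let $o_i:=\omega/2+\varepsilon(\nu_0+\dots+\nu_i)$. Then $o_0=3\omega/4$, and every $o_i$ is a multiple of $\varepsilon$ in $(0,\omega)$. Define

$$\psi(z):=\sum_{\xi\text{ small}}w(\xi)\Lambda(z-\xi),\qquad\theta_3:=\psi(o_0-\varepsilon),\qquad\eta_0:=\psi(o_0)-\theta_3,$$

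$$\theta_{i+3}:=\eta_i:=w_i\eta_{i-1}/c_i\quad\text{for }1\le i\le m.$$

These numbers can be computed in polynomial time.

The function $\psi$ is nondecreasing on $(-\infty,\omega/2]$. On $[\omega/2,o_0]$ its slope lies between $2w_0-2(u'-w_0)>0$ and $2u'$. On $[o_0,\omega]$ its slope is $-2u'$. It follows that

$$0<\eta_0\le2\varepsilon u',\qquad0\le\theta_3\le u'\omega,\qquad\psi(z)\le\theta_3\ \text{ for }z\in\varepsilon\mathbb Z,\ z\le\omega,\ z\ne o_0.\tag{4.3}$$

In particular all the $\theta_t$ lie in $[0,1]$.

**CLAIM 4.2.** *Let $0\le i\le m$ and $t=i+3$. For $z\in\varepsilon\mathbb Z$ and $j\in\mathbb Z$:*

1. *$\delta_t(z)\ge(m-i)\eta_i$ if $z\ge o_i+1/4$;*
2. *$\delta_t(o_i+\varepsilon j)^+=\eta_if_i(j)$ if $j\le\nu_i$;*
3. *$\gamma_t(z)=\delta_t(z)^+$ if $z\ge-1/4$, and $\gamma_t(z)\le0$ if $z<o_i$.*

*Moreover, if $i\ge1$ and $0\le j\le\nu_i$, then*

$$\delta_t(o_i+\varepsilon j)=\eta_i\big(c_i\,(f_{i-1}(j)+f_{i-1}(j-a_i))-1\big).\tag{4.4}$$

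*Proof.* Statement 3 follows from 1, 2 and Lemma 2.2. Indeed, 1 gives $\delta_t(z)\ge0$ for $z\ge3/4$, and 2 gives $\delta_t(z)\le0$ for $z<o_i$. We prove the other statements by induction, using (4.2).

Let $i=0$. If $z\ge o_0+1/4$, Claim 4.1 and (4.3) give

$$\delta_3(z)\ge u'-\theta_3\ge u'(1-\omega)\ge2m\varepsilon u'\ge m\eta_0.$$

If $z\le o_0+\varepsilon\nu_0=\omega$, Claim 4.1 gives $\delta_3(z)\le\psi(z)-\theta_3$, with equality when $z\ge0$. So 2 follows from (4.3).

Let $i\ge1$. If $z\ge o_i+1/4$, all terms of the sum in (4.2) are nonnegative. The term of $\xi=\varepsilon\nu_i$ is at least $w_i(m-i+1)\eta_{i-1}\ge(m-i+1)\eta_i$. This proves 1.

Now let $z=o_i+\varepsilon j$ with $j\le\nu_i$. For $\xi\in\Xi$ we have $z-\xi=o_{i-1}+\varepsilon j_\xi$, where

$$j_\xi:=j+\nu_i-\xi/\varepsilon\le2\nu_i\le\nu_{i-1}.$$

By induction $\gamma_{t-1}(z-\xi)\le\eta_{i-1}f_{i-1}(j_\xi)$. Equality holds when $j\ge0$, since then $z-\xi\ge-1/8$. There are three kinds of points.

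- If $\xi$ is large or has level less than $i$, then $\xi/\varepsilon\ge3\nu_i$. So $j_\xi<0$ and $f_{i-1}(j_\xi)=0$.
- The two points of level $i$ give $j_\xi=j$ and $j_\xi=j-a_i$.
- If $\xi$ has level greater than $i$, then $\xi/\varepsilon<\nu_{i+1}+N\le\nu_i-N$. So $j_\xi>j+N$, and $f_{i-1}(j_\xi)=0$ when $j\ge0$.

For $j\ge0$ only the points of level $i$ contribute, and we obtain (4.4). For $j<0$ only the points of higher level can contribute a positive amount. By Observations 1 and 2, their total contribution is at most $4^{-m-1}w_i\cdot4^m\eta_{i-1}\le\eta_i=\theta_t$. Hence $\delta_t(z)\le0$, and 2 holds in both cases. □

### 4.3. The demand distribution.

Set

$$h:=40/u,\qquad b:=H-h,\qquad A:=n+1,\qquad L:=(n+1)(k+1).$$

Then $h$ and $b$ are positive integers, and $\ell(s)=hs+Hs^-$. We define the demand $d$ together with an integer random variable $Z$ such that $0\le d-LZ\le1$:

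| value of $d$ | value of $Z$ | probability |
|---|---|---|
| $0$ | $0$ | $\beta_0$ |
| $AL+\xi$, for $\xi\in\Xi$ | $A$ | $w(\xi)$ |
| $(rA+1)L$, for $1\le r\le n$ | $rA+1$ | $\beta_r$ |

It remains to choose the $\beta_r$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and put

$$\Phi_t:=\sum_{i=1}^t\mathbb P(Z_1+\dots+Z_i>tA),\qquad S_t:=\sigma_t+\pi S_{t-1},\qquad\Phi_0=S_0:=0.$$

**CLAIM 4.3.** *One can compute in polynomial time rationals $\beta_0,\dots,\beta_n\ge0$ with sum $1-\pi$ such that*

$$th-H\Phi_t=S_t\quad\text{for }1\le t\le n.\tag{4.5}$$

*Proof.* We have $S_1=B$ and $S_2=6$. For $t\ge3$ we have $|\sigma_t|\le2$, and hence $|S_t|\le6$. So (4.5) reads $\Phi_t=\phi_t$, where $\phi_t:=(th-S_t)/H$ satisfies

$$|\phi_t-5ut|\le u/2.\tag{4.6}$$

Let $\rho_t:=\mathbb P(Z>tA)$. Since $\Phi_1=\rho_1$, the choice $\beta_0:=1-\pi-\phi_1$ gives the first equation. It also gives $\mathbb P(Z\ne0)\le8u$. We choose $\beta_1,\dots,\beta_{n-1}$ in this order, always keeping the unassigned mass in $\beta_n$. As $\Phi_t$ is determined by the probabilities of the values not exceeding $tA$, the choice of $\beta_{t-1}$ does not affect $\Phi_1,\dots,\Phi_{t-1}$.

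Compare the indicator of the event $Z_1+\dots+Z_i>tA$ with the number of terms that exceed $tA$. They are equal if at most one term is nonzero. In general they differ by at most the number of pairs of nonzero terms. Therefore

$$\Big|\Phi_t-\binom{t+1}2\rho_t\Big|\le\sum_{i=1}^t\binom i2(8u)^2\le\frac{64n^3u^2}6\le\frac u2.\tag{4.7}$$

Let $2\le t\le n$ and assume $\Phi_{t-1}=\phi_{t-1}$. The available range for $\beta_{t-1}$ is $[0,\rho_{t-1}]$, and $\rho_t=\rho_{t-1}-\beta_{t-1}$. By (4.6) and (4.7), $\binom t2\rho_{t-1}\ge5u(t-1)-u$. So $\beta_{t-1}=0$ gives

$$\Phi_t\ge\frac{t+1}{t-1}\big(5u(t-1)-u\big)-\frac u2\ge5ut+\frac{3u}2>\phi_t,$$

whereas $\beta_{t-1}=\rho_{t-1}$ gives $\Phi_t\le u/2<\phi_t$. Hence some value in the range gives $\Phi_t=\phi_t$.

To compute this value, note that a sum not exceeding $tA$ can contain the term $(t-1)A+1$ only if all its other terms are zero. Thus the equation is linear in $\beta_{t-1}$:

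$$\kappa_t\beta_{t-1}=t-\phi_t-\Psi_t,\qquad\kappa_t:=\sum_{i=1}^ti\beta_0^{\,i-1}.\tag{4.8}$$

Here $\Psi_t$ is the sum, over $1\le i\le t$, of the probability that $Z_1+\dots+Z_i\le tA$ and no term equals $(t-1)A+1$. It is computed by convolution on $\{0,\dots,tA\}$.

Finally we bound the denominators. The number $\Psi_t$ is an integer combination of products $\beta_0^i\pi^j\beta_{r_1}\cdots\beta_{r_l}$ with $i,j\le n$, with $1\le r_1,\dots,r_l\le t-2$, and with $r_1+\dots+r_l\le t-1$. Let $Q$ be a common denominator, of polynomial size, of all the numbers $(t-\phi_t)/\kappa_t$ and $\beta_0^i\pi^j/\kappa_t$. For each of the above products, $1+\sum_{e=1}^l(2r_e-1)\le2(t-1)-1$, as one checks separately for $l=0$, $l=1$ and $l\ge2$. By (4.8) and induction, $Q^{2r-1}\beta_r$ is an integer for $1\le r<n$. □

This completes the instance. Let $G_t$ and $V_t$ be its functions (2.1). By the *values of $Z$* we mean the integers listed in the table.

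**CLAIM 4.4.** *Let $0\le t\le n$, and let $J$ be an integer that is not a sum of at most $t$ values of $Z$ (repetitions and the empty sum are allowed). Then $\ell+V_t$ is affine on $\{s:|s-JL|\le L-t(k+1)\}$, with slope*

$$\sum_{i=0}^t\big(h-H\,\mathbb P(Z_1+\dots+Z_i>J)\big).$$

*Proof.* Regard a policy as a rule giving the production as a function of the past demands. The set of policies then does not depend on the initial stock $s$. Under any policy, the stock after $i\le t$ periods is within $L$ of $L(J-Z_1-\dots-Z_i)$, which is a nonzero multiple of $L$. So this stock is nonpositive if $Z_1+\dots+Z_i>J$ and nonnegative otherwise. It follows that, for every policy, $\ell(s)$ plus the expected cost is affine in $s$ with the stated slope. The same is then true of the minimum over all policies. □

**CLAIM 4.5.** *For $1\le t\le n$, the difference $G_t(tAL+s)-\bar G_t(s)$ is constant on $|s|\le(n-t+1)(k+1)$.*

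*Proof.* We use induction on $t$, and split the expectation in (2.1) according to $Z$.

Up to an additive constant, the outcomes with $Z=A$ contribute

$$\pi hs+\sum_{\xi\in\Xi}w(\xi)\,\bar V_{t-1}(s-\xi).$$

For $t=1$ this holds because $\ell(s)=hs+\bar V_0(s)$. For $t\ge2$, the function $\ell$ has slope $h$ on the relevant range. Also, by induction, $V_{t-1}((t-1)AL+s')-\bar V_{t-1}(s')$ is constant on $|s'|\le(n-t+1)(k+1)+1$.

Suppose that $tA$ is written as a sum of at most $t$ values of $Z$. The number of terms of the form $rA+1$ is divisible by $A>t$, so it is zero. Hence the sum consists of $t$ terms equal to $A$. Consequently, for each value $z\ne A$, the integer $tA-z$ is not a sum of at most $t-1$ values of $Z$, and Claim 4.4 applies to $\ell+V_{t-1}$. The outcomes with $Z\ne A$ therefore contribute an affine function of $s$ with slope

$$(1-\pi)th-H\sum_{i=1}^t\mathbb P(Z_1\ne A,\ Z_1+\dots+Z_i>tA)=(1-\pi)th-H(\Phi_t-\pi\Phi_{t-1}).$$

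Adding $\pi h$ and using (4.5), the coefficient of $s$ is

$$(th-H\Phi_t)-\pi\big((t-1)h-H\Phi_{t-1}\big)=S_t-\pi S_{t-1}=\sigma_t.$$

This agrees with (4.1). □

### 4.4. The main results.

**THEOREM 4.6.** *Fix an integer $k\ge1$. Let a shift program with $m\ge1$ and $c_m=2$ be given, together with an integer $N>a_1+\dots+a_m$. One can compute in polynomial time rationals $\hat s$ and $\varepsilon>0$, and data for $SLS(k)$ with $n=m+3$, $p=0$, $q=1$, positive integers $h,b=O(n^6)$ and at most $3n$ demand values, such that for $s_0=\hat s+\varepsilon j$ and $j\in\{0,\dots,N\}$:*

1. *if $f_m(j)>0$, then every optimal policy has $x_1=0$, and $\Delta V_n(s_0)>0$;*
2. *if $f_m(j)=0$, then every optimal policy has $x_1>0$, and $\Delta V_n(s_0)=0$.*

*Proof.* Take the instance of §4.3 and $\hat s:=nAL+s^*-1+o_m$. Then $s:=s_0-nAL$ lies in $[-1,0]$. By Claim 4.5, the minimizers defining $V_n(s_0)$ are those defining $\bar V_n(s)$, and $\Delta V_n(s_0)=\Delta\bar V_n(s)$.

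Since $\nu_m=N$ and $c_m=2$, equation (4.4) shows that $\Delta\bar G_n(s)$ is an odd multiple of $\eta_m$. It is therefore positive if $f_m(j)>0$ and negative otherwise. By Claim 4.2, $\Delta\bar G_n(s+i)\ge0$ for all integers $i\ge1$. Now apply part 3 of Lemma 2.2. □

We use the theorem of Stockmeyer and Meyer [16] that deciding the truth of a closed quantified Boolean formula is PSPACE-complete. Leaving the input bits free in its proof gives a second standard fact. For every language in PSPACE and every $r$, there is a quantified formula of size polynomial in $r$, with $r$ free variables, that is true exactly on the words of length $r$ of the language.

**THEOREM 4.7.** *For every fixed integer $k\ge1$, it is PSPACE-complete to decide whether an instance of $SLS(k)$ has an optimal policy with $x_1=0$. The optimal cost can be computed in polynomial space, and computing it is PSPACE-hard under polynomial-time Turing reductions. Both hardness results hold with $p=0$, $q=1$ and integers $h,b=O(n^6)$.*

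*Proof.* The upper bounds are given by Proposition 2.1. Let $\varphi$ be a closed formula. Apply Proposition 3.2 with $r=0$, and then Theorem 4.6 with $N\ge P$. For $s_0=\hat s+\varepsilon P$, the decision $x_1=0$ is optimal if and only if $\varphi$ is true. This is also equivalent to $1+V_n(s_0+1)-V_n(s_0)>0$, which can be tested by computing two optimal costs. □

**COROLLARY 4.8.** *Fix an integer $k\ge1$.*

1. *For every $n\ge4$ there are data for $SLS(k)$, of size polynomial in $n$, for which the set of initial stocks at which every optimal policy has $x_1>0$ has at least $2^{n-3}$ connected components.*
2. *Suppose that for all data of $SLS(k)$ and every $\lambda$ there is a Boolean circuit, of size polynomial in $\lambda$ and the size of the data, that maps each initial stock of at most $\lambda$ bits to an optimal value of $x_1$. Then PSPACE $\subseteq$ P/poly.*

*Proof.* 1. Let $m=n-3$, take the instructions $(2^i,2)$ for $1\le i\le m$, and let $N=2^{m+1}-1$. On $\{0,\dots,N\}$ the output is positive exactly at the even numbers. Apply Theorem 4.6.

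2. Given a language in PSPACE and a length $r$, take the corresponding formula. Apply Proposition 3.2, and then Theorem 4.6 with $N\ge P+2^r$. A word with binary value $z$ belongs to the language if and only if the circuit returns $x_1=0$ on the stock $\hat s+\varepsilon(P+z)$. This yields circuits of polynomial size for the language. □

### 4.5. A variant without backlogging.

In the model of [3], the demand is observed before production and must be met. We now consider $n$ periods of this kind, with costs $p_tx_t+q_ty_t$ and independent demands $d_t$. The costs and the distributions may depend on the period.

**THEOREM 4.9.** *For every fixed $k\in\{1,2,\dots\}\cup\{\infty\}$, it is PSPACE-hard in this model to decide whether producing nothing in the first period is optimal. This holds even if all costs are nonnegative and each demand is either constant or uniform on two values, all values being in $[0,1]$.*

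*Proof.* Number the periods backwards, so that period $n$ comes first. Let $s\ge-1$ be the stock minus the demand just observed, and let $V_t(s)$ be $p_ts$ plus the optimal remaining cost. Up to additive constants,

$$V_t(s)=\min\{q_t\lceil x\rceil+G_t(s+x):\ 0\le x\le k,\ s+x\ge0\},$$

$$G_1(s)=p_1s,\qquad G_t(s)=(p_t-p_{t-1})s+\mathbb E\,V_{t-1}(s-d_{t-1}).$$

Take a shift program and an integer $N$ as in Theorem 4.6. In this proof let $n:=m+4$, $\varepsilon:=1/(8N)$, $\eta_0:=\varepsilon/2$ and $\eta_i:=\eta_{i-1}/(2c_i)$. Set

$$(p_1,\dots,p_4):=(1,1,\tfrac32,\tfrac12+\varepsilon),\qquad(q_1,\dots,q_4):=(0,\tfrac18,\tfrac18,1),\qquad(d_1,d_2,d_3):=(\tfrac14,\tfrac14,1).$$

For $t=i+4$ with $1\le i\le m$, let $q_t:=1$ and $p_t:=p_{t-1}-\eta_i>0$, and let $d_{t-1}$ be uniform on $\{0,\varepsilon a_i\}$. Let $d_n:=0$.

We find $V_1(s)=s^+$. Next, $V_2(s)$ equals $1/8$ for $s<0$ and $(s-1/4)^+$ for $s\ge0$. Hence, up to a constant,

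$$V_3(s)=\begin{cases}1/8&\text{if }-1\le s<0,\\ s/2&\text{if }0\le s<1/4,\\ s/2-1/8+(s-1/2)^+&\text{if }s\ge1/4.\end{cases}$$

Put $\alpha_i:=\varepsilon(a_1+\dots+a_i)<1/8$ and $\lambda_i:=1/4-(\eta_1+\dots+\eta_i)>0$. We claim that for $t=i+4$, $0\le i\le m$:

(a) $G_t$ is nonincreasing on $[0,3/2]$;

(b) $G_t(s')-G_t(s)\ge\lambda_i(s'-s)-1/2$ for $s'\ge s\ge1+\alpha_i$;

(c) $(\Delta G_t(s))^+=\eta_if_i(j)$ whenever $j\in\mathbb Z$ and $s=1/4+\varepsilon(j-1)\in[\alpha_i,3/8]$.

For $i=0$ we have $G_4(s)=(\varepsilon-1)s+V_3(s-1)$, which gives (a). The function $G_4(s)-s/4$ falls by less than $1/2$ on $[1,3/2]$ and increases afterwards, which gives (b). The formula $\Delta G_4(s)=\varepsilon+V_3(s)-1/8$, valid for $0\le s<1$, gives (c).

Assume (a)–(c) for some $i$. The argument of part 1 of Lemma 2.2 shows that $V_t$ is nonincreasing on $[-1,3/2]$. By (b), $V_t=G_t$ on $[1+\alpha_i,\infty)$. By (a) and (b), the cheapest positive production at $s\in[\alpha_i,3/8]$ costs $1+G_t(s+1)$. Hence $\Delta V_t(s)=(\Delta G_t(s))^+$ on that interval. If $i<m$, then

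$$G_{t+1}(s)=-\eta_{i+1}s+\tfrac12\big(V_t(s)+V_t(s-\varepsilon a_{i+1})\big).$$

This gives (a) and (b) for $i+1$. At the points in (c) it gives

$$\Delta G_{t+1}(s)=\eta_{i+1}\big(c_{i+1}(f_i(j)+f_i(j-a_{i+1}))-1\big),$$

so (c) holds as well.

Since $c_m=2$, for $0\le j\le N$ the number $\Delta G_n(1/4+\varepsilon(j-1))$ is positive if $f_m(j)>0$ and negative otherwise. So producing nothing is optimal at that initial stock exactly when $f_m(j)>0$. Proposition 3.2 completes the reduction. □

## 5. Concluding Remarks.

The instances above have exponentially fine demand values and exponentially small cost differences. Fine demand values are necessary for hardness: by the proof of Proposition 2.1, the problem is polynomially solvable when the demands and the initial stock are polynomially bounded multiples of $1/Q$ with $Q$ polynomially bounded. Our results do not rule out simple policies that are nearly optimal. They do exclude an exact counterpart of Scarf's theorem with a polynomial number of parameters, unless PSPACE $\subseteq$ P/poly.

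The stationary construction of §4.3 uses the end of the horizon in an essential way, since the computation moves with the number of periods left. The complexity of the stationary problem over an infinite horizon, with discounted or average costs, remains open.

It would also be interesting to know whether Theorem 4.7 holds when the costs are fixed constants, when $d$ takes a bounded number of values, or when $k=\infty$. The last case is settled by Theorem 4.9 only for the variant with period-dependent data.
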